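# Sampling Sequential Patterns without VC-Dimension: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Santoro, Tonon and Vandin showed that $O(\varepsilon^{-2}(d+\ln(1/\delta)))$ random transactions suffice to estimate the frequencies of all sequential patterns in a dataset with s-bound $d$. Their proof rests on the optimal sampling theorem for classes of bounded VC-dimension. We give a self-contained proof of about one page, which uses only the binomial moment generating function and Markov's inequality. All constants are explicit. The numerical constant in the original statement came from an experimental estimate. We show that it is false in general, that it is correct in a wide range of parameters, and that it is always correct after a small additive correction. The same inequality also yields the bound for true frequent sequential patterns.

**Keywords:** data mining; sequential patterns; sampling; maximum deviation; s-bound

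## 1. Introduction

Sequential pattern mining [1] asks for the sequences of itemsets that occur in many transactions of a dataset $\mathcal D$. When $\mathcal D$ is large, one would rather mine a random sample $S$. This is safe if the frequency $f_S(p)$ of every pattern $p$ is close to its frequency $f_{\mathcal D}(p)$ in the dataset. A plain union bound is of little help, because one long transaction can contain an enormous number of patterns.

Santoro, Tonon and Vandin [2] solved this problem in terms of the *s-bound* of $\mathcal D$: the largest $d$ such that $\mathcal D$ has $d$ different transactions of item-length at least $d$. Their main theorem [2, Theorem 3] says that a sample of size
$$m\ \ge\ \frac{4c}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big)\tag{1}$$
satisfies $\sup_p|f_{\mathcal D}(p)-f_S(p)|\le\varepsilon/2$ with probability at least $1-\delta$.

Here $c$ is the unspecified universal constant of the Vapnik–Chervonenkis (VC) sampling theorem, and this is the statement that the argument of Reference [2] establishes. The theorem is printed there with $c=1/2$, a value estimated experimentally in Reference [3].

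### 1.1. Our Contributions

- We prove (1) for all datasets and all $\varepsilon,\delta\in(0,1)$, with the explicit constant $c=4$. The proof uses no shattering, symmetrization, covering numbers or chaining.
- The same proof gives $c=1/2$ whenever $100(d+\ln(1/\delta))\le(e/2)^d$, for example when $d\ge30$ and $\delta\ge10^{-30}$. It gives $c=1/2$ for all parameters if $\ln\ln(e/\delta)+7$ is added inside the parentheses in (1).
- We show that the unrestricted statement with $c=1/2$ is false, and remains false if any constant is added inside the parentheses. Some change to the printed statement is therefore unavoidable.
- We deduce the companion bound for true frequent sequential patterns [2, Theorem 4], again with proved constants in place of the estimated one.

### 1.2. Related Work

The proof in Reference [2] follows the approach of Riondato and Upfal [4] for itemsets. It bounds the VC-dimension through a lemma of Servan-Schreiber et al. [5], and then invokes the optimal VC sampling theorem [6,7]. Most of the work lies in that theorem, whose standard proofs combine symmetrization, a covering estimate such as Haussler's [8], and chaining. Recent papers give another proof of the covering estimate, up to a constant in the exponent [9], and refine the covering and chaining method [10]. We know of no earlier proof of (1) that avoids this method.

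The closest elementary result is by Chakaravarthy et al. [11]. For itemsets, they combine Chernoff bounds with the fact that a transaction of length at most $\Delta$ contains at most $2^\Delta$ patterns. Their sample size depends on the frequency threshold and on the *maximum* transaction length, which can be arbitrarily larger than the s-bound. We use the same counting fact. The distinction between a few long transactions and many short ones underlies the VC bounds of References [4,5]. Controlling many empirical means through the sizes of their expectations is also a known idea; see Reference [12]. The step added here is the use of Lemma 1 to handle long and short transactions together, with no loss in the exponent.

Kiefer [13] showed that a tail bound of the form $Ce^{-2mt^2}$ for deviation $t$ already fails for bivariate distribution functions. Our counterexample exhibits this phenomenon in a dataset with s-bound 1. True frequent patterns were introduced by Riondato and Vandin [14].

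## 2. Preliminaries

We first fix the notation for sequential patterns, following Reference [2], and then recall one fact about the binomial distribution.

### 2.1. Sequential Pattern Mining

An *itemset* is a non-empty subset of a finite set of items. A *sequence*, or *pattern*, is a non-empty finite list $p=\langle P_1,\dots,P_\ell\rangle$ of itemsets. Its *item-length* is $\sum_j|P_j|$. The countable set of all sequences is $\mathbb U$. A sequence $\langle Q_1,\dots,Q_k\rangle$ *contains* $p$ if there are $i_1<\dots<i_\ell$ with $P_j\subseteq Q_{i_j}$ for all $j$. Let $T(p)$ be the set of sequences that contain $p$.

A *dataset* $\mathcal D$ is a non-empty finite bag of sequences, called *transactions*. The *frequency* $f_{\mathcal D}(p)$ is the fraction of them that lie in $T(p)$. For a distribution $\pi$ on $\mathbb U$, the *true frequency* of $p$ is $t_\pi(p)=\pi(T(p))$.

**Definition 1** ([2])**.** *The s-bound $s(\mathcal D)$ is the largest integer $s$ for which $\mathcal D$ has $s$ different transactions, each of item-length at least $s$.*

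Given an integer $d\ge1$, call a sequence *long* if its item-length exceeds $d$, and *short* otherwise. We need two observations.

- **(F1)** If $s(\mathcal D)\le d$, then $\mathcal D$ has at most $d$ different long transactions. Indeed, $d+1$ of them would give $s(\mathcal D)\ge d+1$.
- **(F2)** A short sequence contains at most $2^d$ patterns. Indeed, each such pattern arises by keeping a subset of the item occurrences and dropping the itemsets that become empty.

### 2.2. Deviation of a Single Set

Let $\tau_1,\dots,\tau_m$ be independent draws from a distribution $\pi$ on a countable set $X$. For $A\subseteq X$, put
$$Z(A)=\sum_{i=1}^m\big(\mathbb 1_A(\tau_i)-\pi(A)\big).$$
Note that $Z$ is additive on disjoint sets. Fix $\lambda\in\mathbb R$ and let $z=e^\lambda-1$. If $\pi(A)=x$, then $\mathbb E\,e^{\lambda Z(A)}=M(x)$, where
$$M(x)=e^{-m\lambda x}(1+zx)^m\ \le\ e^{m\lambda^2/8}\qquad(0\le x\le1).\tag{2}$$
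This inequality is Hoeffding's lemma [15]. To see it, view $\frac1m\ln M(x)$ as a function of $\lambda$. It vanishes at $0$ together with its first derivative, and its second derivative is $q(1-q)\le1/4$, with $q=xe^\lambda/(1+zx)$.

## 3. Maximum Deviation of Sequential Patterns

In this section we prove the main theorem. Split the transactions that contain a pattern into a long part $A$ and a short part $B$. By (F1) there are at most $2^d$ possible long parts. By (F2) the masses of all the short parts add up to at most $2^d$. We therefore want a union bound that pays once for each long part, and pays for each short part in proportion to its mass.

The following lemma provides the second payment. Let $h(w)=e^w-1-w$, which is non-negative.

**Lemma 1.** *For disjoint sets $A,B\subseteq X$ and every $\lambda\in\mathbb R$,*
$$\mathbb E\big[e^{\lambda Z(A)}\,h(\lambda Z(B))\big]\ \le\ \pi(B)\,m\,\kappa(\lambda)\,e^{m\lambda^2/8},\qquad\text{where }\ \kappa(\lambda)=e^\lambda-1-\lambda e^{-\lambda}.$$

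**Proof.** Let $a=\pi(A)$ and $b=\pi(B)$. The left-hand side equals
$$M(a+b)-M(a)-\lambda\,\mathbb E\big[Z(B)\,e^{\lambda Z(A)}\big].$$
For $x\in[0,1]$ we have $M'(x)=mM(x)\big(\frac z{1+zx}-\lambda\big)\le mM(x)(z-\lambda)$. Since $z-\lambda\ge0$, (2) gives
$$M(a+b)-M(a)\ \le\ bm\,(e^\lambda-1-\lambda)\,e^{m\lambda^2/8}.$$

Since $A$ and $B$ are disjoint, a single draw satisfies $\mathbb E[(\mathbb 1_B-b)e^{\lambda\mathbb 1_A}]=b-b(1+za)=-bza$. Expanding $Z(B)$ and using independence, we get
$$-\lambda\,\mathbb E\big[Z(B)\,e^{\lambda Z(A)}\big]=bm\,\frac{\lambda za}{1+za}\,M(a)\ \le\ bm\,\lambda(1-e^{-\lambda})\,e^{m\lambda^2/8},$$
where we used $\lambda z\ge0$ and $\frac a{1+za}\le\frac1{1+z}$. Adding the two bounds proves the lemma. □

**Theorem 1.** *Let $(T_p)$ be a countable family of subsets of $X$, and let $\Lambda\subseteq X$ have at most $d$ points. Suppose that each point outside $\Lambda$ lies in $T_p$ for at most $2^d$ indices $p$. If $\varepsilon\in(0,1)$ and $u=m\varepsilon^2/2\ge1$, then*
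$$\Pr\Big(\sup_p|Z(T_p)|>\frac{m\varepsilon}2\Big)\ \le\ 100\,u\,2^d e^{-u}.$$

**Proof.** Put $A_p=T_p\cap\Lambda$ and $B_p=T_p\setminus\Lambda$. The hypothesis gives $\sum_p\pi(B_p)\le2^d$. Let $\lambda=\pm2\varepsilon$, so that $m\lambda^2/8=u$.

The inequality $e^w\ge2w$ holds for all real $w$, and can be rewritten as $e^w\le2+2h(w)$. Apply it with $w=\lambda Z(B_p)$ and multiply by $e^{\lambda Z(A_p)}$. As all terms are non-negative,
$$\sup_p e^{\lambda Z(T_p)}\ \le\ 2\sum_{A\subseteq\Lambda}e^{\lambda Z(A)}+2\sum_p e^{\lambda Z(A_p)}\,h(\lambda Z(B_p)).$$
By (2) and Lemma 1, the expectation of the right-hand side is at most $2^{d+1}e^u\,(1+m\kappa(\lambda))$.

If $|Z(T_p)|>m\varepsilon/2$ for some $p$, then the left-hand side exceeds $e^{2u}$ for one of the two signs of $\lambda$. By Markov's inequality, this has probability at most
$$2^{d+1}e^{-u}\big(2+m\kappa(2\varepsilon)+m\kappa(-2\varepsilon)\big).$$

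Finally, $\kappa(\lambda)+\kappa(-\lambda)=2(\cosh\lambda-1+\lambda\sinh\lambda)$ is a power series in $\lambda^2$ with non-negative coefficients and no constant term. It is less than $24$ at $\lambda=2$, hence at most $6\lambda^2$ for $|\lambda|\le2$. The probability is therefore at most $2^{d}e^{-u}(4+96u)\le100\,u\,2^de^{-u}$. □

### 3.1. The Sample Size for Frequent Sequential Patterns

It remains to solve for $m$. Part (b) below is (1) with $c=4$, and part (c) is (1) with the printed value $c=1/2$.

**Theorem 2.** *Let $d\ge s(\mathcal D)$ be an integer, let $\varepsilon,\delta\in(0,1)$, and let $S$ consist of $m$ independent uniform draws from $\mathcal D$. Then $\sup_{p\in\mathbb U}|f_{\mathcal D}(p)-f_S(p)|\le\varepsilon/2$ with probability at least $1-\delta$, under any one of the following conditions:*

*(a)* $\ m\ge\dfrac2{\varepsilon^2}\Big(d+\ln\dfrac1\delta+\ln\ln\dfrac e\delta+7\Big)$;

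*(b)* $\ m\ge\dfrac{16}{\varepsilon^2}\Big(d+\ln\dfrac1\delta\Big)$;

*(c)* $\ m\ge\dfrac2{\varepsilon^2}\Big(d+\ln\dfrac1\delta\Big)$ *and* $\ 100\Big(d+\ln\dfrac1\delta\Big)\le\Big(\dfrac e2\Big)^d$.

**Proof.** Let $X$ be the set of different transactions of $\mathcal D$, and let $\pi$ be the law of one draw. Take $T_p=T(p)\cap X$, so that $Z(T_p)=m(f_S(p)-f_{\mathcal D}(p))$. By (F1) and (F2), Theorem 1 applies with $\Lambda$ the set of long transactions. Since $ue^{-u}$ decreases for $u\ge1$, it suffices to evaluate its bound at the smallest value of $u$ that each condition allows.

Put $L=\ln(1/\delta)$. If $u=d+L+\ln(1+L)+C$ with $C\ge1$, then $u\le d+2L+C\le(d+C)(1+L)$, and so
$$u\,2^de^{-u}\ \le\ (d+C)(2/e)^d\,e^{-C}\,\delta.\tag{3}$$

For (a), take $C=7$. The quantity $(d+7)(2/e)^d$ decreases in $d$ and is less than $6$ at $d=1$, so the failure probability is at most $600e^{-7}\delta<\delta$.

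Condition (b) implies (a), because $d+2L+7\le8(d+L)$.

For (c), the bound at $u=d+L$ is $100(d+L)(2/e)^d\,\delta\le\delta$. □

This completes the proof of the main theorem. Part (c) covers all the sampling experiments of Reference [2]: they use $\delta=0.1$, and the reported sample sizes correspond to values of $d$ above $40$.

The next result shows that the second condition in (c) cannot be dropped, and that the term $\ln\ln(e/\delta)$ in (a) cannot be replaced by a constant.

**Theorem 3** (Proof in Appendix A)**.** *For every $C\ge0$ there are a dataset $\mathcal D$ with s-bound $d=1$, numbers $\varepsilon,\delta\in(0,1)$, and an integer*
$$m=\frac2{\varepsilon^2}\Big(d+\ln\frac1\delta+C\Big)$$
*such that a sample $S$ of size $m$ has $\sup_p|f_{\mathcal D}(p)-f_S(p)|>\varepsilon/2$ with probability greater than $\delta$.*

### 3.2. The Maximum Deviation for True Frequent Sequential Patterns

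Suppose now that $\mathcal D$ is itself drawn from an unknown distribution $\pi$. Its s-bound is then random, and $\pi$ may give positive mass to infinitely many long sequences. Theorem 1 still suffices, because a small s-bound is unlikely unless the long sequences, apart from a few, have small total mass.

**Theorem 4** (Proof in Appendix A)**.** *Let $\mathcal D$ consist of $n$ independent draws from a distribution $\pi$ on $\mathbb U$, let $\delta\in(0,1)$, and put*
$$\varepsilon=\sqrt{\frac2n\Big(s(\mathcal D)+\ln\frac1\delta+\ln\ln\frac e\delta+9\Big)},\qquad \mu=\sqrt{\frac{320}n\Big(s(\mathcal D)+\ln\frac1\delta\Big)}.$$
*With probability at least $1-\delta$,*
$$\sup_{p\in\mathbb U}|t_\pi(p)-f_{\mathcal D}(p)|\ \le\ \min\Big\{\frac\varepsilon2+3\varepsilon^2,\ \frac\mu2\Big\}.$$

The bound $\mu/2$ is that of [2, Theorem 4], with $320$ in place of the estimated constant $2$. The value $2$ fails here too. To see this, take $\pi$ to be the law of one draw from the dataset of Theorem 3 with $C=0$, and note that every sample from it has s-bound 1.

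## 4. Guarantees for the Mining Algorithms

The guarantees for the mining algorithms now follow as in Reference [2].

An *$\varepsilon$-approximation* at threshold $\theta$ is a list of patterns, each with an estimate of $f_{\mathcal D}(p)$ that is accurate to within $\varepsilon/2$. It must include every $p$ with $f_{\mathcal D}(p)\ge\theta$ and no $p$ with $f_{\mathcal D}(p)<\theta-\varepsilon$. A *false positives free* (FPF) $\varepsilon$-approximation must instead include every $p$ with $f_{\mathcal D}(p)\ge\theta+\varepsilon$ and no $p$ with $f_{\mathcal D}(p)<\theta$. Write $FSP(S,\theta)=\{(p,f_S(p)):f_S(p)\ge\theta\}$.

**Corollary 1.** *Under any condition of Theorem 2, with probability at least $1-\delta$, the set $FSP(S,\theta-\varepsilon/2)$ is an $\varepsilon$-approximation and the set $FSP(S,\theta+\varepsilon/2)$ is an FPF $\varepsilon$-approximation.*

**Proof.** Suppose that $|f_S(p)-f_{\mathcal D}(p)|\le\varepsilon/2$ for all $p$. Then $FSP(S,\theta')$ includes every $p$ with $f_{\mathcal D}(p)\ge\theta'+\varepsilon/2$ and no $p$ with $f_{\mathcal D}(p)<\theta'-\varepsilon/2$. Take $\theta'=\theta\mp\varepsilon/2$. □

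By Theorem 4, the same argument with $(t_\pi,f_{\mathcal D},\mu)$ in place of $(f_{\mathcal D},f_S,\varepsilon)$ gives both approximations of the true frequent sequential patterns.

## 5. Discussion

The s-bound carries more information than the bound on the VC-dimension that it implies: all but $d$ different transactions contain at most $2^d$ patterns each. Using this directly reduces the sampling theorem to one computation with the binomial moment generating function. Only (F1) and (F2) refer to sequences, so the proof applies unchanged to itemsets, with the analogous definition of the s-bound.

The counterexample of Theorem 3 needs an extremely small $\delta$, and does not call the experiments of Reference [2] into question. We have not determined whether $c=1/2$ is valid when $d$ is small and $\delta$ is moderate; there, Theorem 2(a) gives a rigorous substitute. The Rademacher complexity bounds of Reference [2] are a separate contribution, which we neither use nor reprove.

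## Appendix A. Missing Proofs

This appendix proves the two complementary results. Neither is used in the proof of Theorem 2.

**Proof of Theorem 3.** Let $j\ge2$ be an integer to be chosen, and put $x=j^2$ and $k=j^3$. Let $\mathcal D$ consist of one copy of each $p_i=\langle\{i\}\rangle$, for $1\le i\le k$, and $k-2$ copies of $\langle\{1,\dots,k\}\rangle$. Then $s(\mathcal D)=1$, and $f_{\mathcal D}(p_i)=\frac{k-1}{2k-2}=\frac12$ for every $i$.

For a uniformly drawn transaction, let $Y_i=1$ if it contains $p_i$, and $Y_i=-1$ otherwise. Each $Y_i$ has mean $0$ and variance $1$. For $i\ne l$, the average $(Y_i+Y_l)/2$ is $0$ if the transaction is $p_i$ or $p_l$, and is $\pm1$ otherwise. Its variance is thus $v=1-\frac1{k-1}$, and $1/v\ge1+1/k$.

By the central limit theorem, as $m\to\infty$ the vector $\big(2\sqrt m\,(f_S(p_i)-\tfrac12)\big)_{i\le k}$ converges in law to a centered Gaussian vector $G$ with the covariance of $Y$. For $t>0$, a standard normal variable exceeds $t$ with probability between $\frac{t}{(1+t^2)\sqrt{2\pi}}e^{-t^2/2}$ and $e^{-t^2/2}$. Since $x\ge4$, it follows that
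$$\Pr(G_i>x)\ge\frac{e^{-x^2/2}}{3x},$$
and that for $i\ne l$,
$$\Pr(G_i>x,\ G_l>x)\le\Pr\Big(\frac{G_i+G_l}2>x\Big)\le e^{-x^2/(2v)}\le e^{-x^2/2}e^{-j/2}.$$
Bonferroni's inequality now gives
$$\Pr\Big(\max_iG_i>x\Big)\ \ge\ e^{-x^2/2}\Big(\frac j3-j^6e^{-j/2}\Big).$$

Fix $j$ so large that the last factor exceeds $e^{1+C}$, and put $\delta=e^{1+C-x^2/2}$. Then $\delta<\Pr(\max_iG_i>x)\le1$. For every sufficiently large integer $m$, the number $\varepsilon=x/\sqrt m$ is less than $1$, and convergence in law gives
$$\Pr\Big(\max_i f_S(p_i)>\frac12+\frac\varepsilon2\Big)>\delta.$$
Finally, $m=x^2/\varepsilon^2=\frac2{\varepsilon^2}\big(1+\ln\frac1\delta+C\big)$, as required. □

Replicating this dataset changes neither its s-bound nor the law of the sample, so one may also arrange that $|\mathcal D|$ is much larger than $m$.

**Proof of Theorem 4.** Let $\Delta=\sup_p|t_\pi(p)-f_{\mathcal D}(p)|$ and $L=\ln(1/\delta)$. Fix an integer $d\ge1$, and put $u=d+L+\ln(1+L)+9$ and $\varepsilon_d=\sqrt{2u/n}$. Let $E_d$ be the event that $s(\mathcal D)=d$ and $\Delta>\varepsilon_d/2+3\varepsilon_d^2$. We claim that
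$$\Pr(E_d)\le101\,u\,2^de^{-u}.\tag{A1}$$

We may assume $\varepsilon_d<1$, since otherwise $E_d$ is empty. Let $\Lambda$ consist of the $d$ most probable long sequences, with ties broken arbitrarily. Let $R$ be the set of all other long sequences, and let $r=\pi(R)$.

*Case 1: $nr\ge2u$.* Let $K_i$ be the number of different long sequences among the first $i$ draws. If $K_i\le d$, these sequences have total mass at most $\pi(\Lambda)$. The next draw is then a new long sequence with conditional probability at least $r$. Hence
$$\mathbb E\big[2^{-K_{i+1}}\mathbb 1(K_{i+1}\le d)\big]\le(1-r/2)\,\mathbb E\big[2^{-K_i}\mathbb 1(K_i\le d)\big].$$
By (F1), $\Pr(E_d)\le\Pr(K_n\le d)\le2^d(1-r/2)^n\le2^de^{-u}$.

*Case 2: $nr<2u$.* Let $N$ be the number of draws in $R$. Then $\mathbb E\,e^N=(1+(e-1)r)^n\le e^{4u}$, so $\Pr(N>6u)\le e^{-2u}$. Define $Z$ as in Section 2.2, with $m=n$. If $N\le6u$, then for every $p$,
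$$|Z(T(p)\cap R)|\le\max\{N,nr\}\le6u=3n\varepsilon_d^2.$$
By (F2), Theorem 1 applies to $\Lambda$ and the sets $T(p)\setminus R$. Thus $|Z(T(p)\setminus R)|\le n\varepsilon_d/2$ for all $p$, except with probability at most $100\,u\,2^de^{-u}$. When both bounds hold, $\Delta\le\varepsilon_d/2+3\varepsilon_d^2$. This proves (A1).

Summing (A1) over $d$ and using (3) with $C=9$, we obtain
$$\Pr\Big(\Delta>\frac\varepsilon2+3\varepsilon^2\Big)\le101\,e^{-9}\,\delta\sum_{d\ge1}(d+9)(2/e)^d\le101\cdot36\,e^{-9}\,\delta<\delta.$$

Outside this event we also have $\Delta\le2\varepsilon$. Indeed, $\varepsilon/2+3\varepsilon^2\le2\varepsilon$ if $\varepsilon\le1/2$, and $\Delta\le1<2\varepsilon$ otherwise. Finally, $2\varepsilon\le\mu/2$, because $s(\mathcal D)+2L+9\le10(s(\mathcal D)+L)$. □

## References

1. Agrawal, R.; Srikant, R. Mining sequential patterns. In Proceedings of ICDE, 1995; pp. 3–14.
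2. Santoro, D.; Tonon, A.; Vandin, F. Mining sequential patterns with VC-dimension and Rademacher complexity. *Algorithms* **2020**, *13*, 123.
3. Löffler, M.; Phillips, J.M. Shape fitting on point sets with probability distributions. In Proceedings of ESA, 2009; pp. 313–324.
4. Riondato, M.; Upfal, E. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Trans. Knowl. Discov. Data* **2014**, *8*, 20.
5. Servan-Schreiber, S.; Riondato, M.; Zgraggen, E. ProSecCo: Progressive sequence mining with convergence guarantees. *Knowl. Inf. Syst.* **2020**, *62*, 1313–1340.
6. Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **1994**, *22*, 28–76.
7. Li, Y.; Long, P.M.; Srinivasan, A. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* **2001**, *62*, 516–527.
8. Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **1995**, *69*, 217–232.
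9. Hanneke, S.; Shaeiri, A. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.
10. Alon, N.; Hanneke, S.; Moran, S.; Waknine, T. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
11. Chakaravarthy, V.T.; Pandit, V.; Sabharwal, Y. Analysis of sampling techniques for association rule mining. In Proceedings of ICDT, 2009; pp. 276–283.
12. Cohen, D.; Kontorovich, A. Local Glivenko–Cantelli. In Proceedings of COLT, 2023; arXiv:2209.04054.
13. Kiefer, J. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **1961**, *11*, 649–660.
14. Riondato, M.; Vandin, F. Finding the true frequent itemsets. In Proceedings of SDM, 2014; pp. 497–505.
15. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
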